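# A primal-dual interior point method for nonlinear optimization over second order cones with a freely varying barrier parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamashita and Yabe proved global convergence of a line search primal-dual method for nonconvex optimization over second order cones with a fixed positive barrier parameter. We keep their Newton equations, change the step size rule, and let the parameter vary at every iteration without any test of progress. We assume bounded primal iterates, equality multipliers and Hessian approximations, a constraint Jacobian of full rank, and a definiteness condition that must be uniform if the parameter tends to zero.

For every parameter sequence tending to zero, however fast or irregularly, some accumulation point is then a KKT point. Every accumulation point is a KKT point in three cases: the parameter is nonincreasing; it is at most a fixed fraction of the average complementarity gap; or the data are sufficiently smooth and the Newton multiplier estimates are bounded. Positive limits give barrier KKT points. In the second case, which includes primal-dual affine scaling, the whole primal sequence converges if the data are analytic or semialgebraic. An example shows that the original step size rule fails when the parameter varies.

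**Key words.** constrained optimization, second order cone, primal-dual interior point method, adaptive barrier parameter, affine scaling, global convergence

**AMS subject classifications.** 90C26, 90C30, 90C51

## 1 Introduction

This paper deals with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad x\in\mathcal K, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are twice continuously differentiable and no convexity is assumed. Here $\mathcal K=\mathcal K^1\times\cdots\times\mathcal K^s$ with $\mathcal K^i=\{(v_0,\bar v)\in\mathbf R^{n_i}\mid v_0\ge\|\bar v\|\}$. The blocks of $x$ are denoted by $x^i$. We write $x\succeq0$ for $x\in\mathcal K$ and $x\succ0$ for $x\in\operatorname{int}\mathcal K$.

Yamashita and Yabe [21] solve (1) by two nested loops. Their main result, Theorem 3, concerns the inner loop SOCPLS, in which the barrier parameter $\mu>0$ is fixed. It states that every accumulation point is a barrier KKT point. Its hypotheses are bounded primal iterates, a Jacobian of full rank, bounded positive semidefinite Hessian approximations, commutative scalings that are bounded together with their inverses, and a penalty parameter that dominates all Newton multiplier estimates. The outer loop may reduce $\mu$ only after the residual has become $O(\mu)$. The extensions to semidefinite constraints [10, 22] have the same structure. The complexity results of Hinder and Ye [9] and of He, Huang and Lu [8] also rest on solving barrier subproblems approximately.

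Many practical methods instead choose a new parameter at every iteration, as a multiple of the complementarity gap [13, 20]. For nonconvex problems, the convergence theorems known to us restrict this freedom. El-Bakry et al. [6] and Ulbrich, Ulbrich and Vicente [19] bound the residuals by a multiple of the gap and assume nonsingularity conditions on the exact Newton system. Nocedal, Wächter and Waltz [16] return to a fixed parameter when a progress test fails. Tits et al. [18] use a particular vector of parameters, and Curtis, Jiang and Wang [5] use a prescribed, slowly decreasing sequence. Absil and Tits [2] treat affine scaling for indefinite quadratic programs under nondegeneracy assumptions. Muramatsu and Vanderbei [15] showed that primal-dual affine scaling can fail even for linear problems over a nonpolyhedral cone.

We extend the theorem of [21] from a constant parameter to every convergent sequence $\mu_k\ge0$, including those with limit zero. Each iteration solves the Newton equations of [21] once and backtracks along the resulting line. The chosen value $\mu_k$ is never overridden, and there is no inner loop, restoration phase or centrality neighborhood.

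Our hypotheses on the iterates are those of [21], with three differences:

- The scalings need not be bounded.
- The bound on the Newton multiplier estimates is weakened to a bound on the multiplier iterates.
- If $\mu_k\to0$, the definiteness condition must be uniform.

Theorem 1 then gives one accumulation point that is a KKT point, or a barrier KKT point if the limit is positive. All accumulation points have this property if $\mu_k$ is nonincreasing or obeys the gap rule (17) below. For other convergent sequences the same holds if the data are of class $C^{n+m}$ and, when the limit is zero, the Newton multiplier estimates are bounded as in [21]. We assume neither strict complementarity nor a second order condition.

Section 2 collects the algebraic facts that we need. Section 3 describes the method and proves Theorem 1. Section 4.1 proves convergence of the whole primal sequence under the gap rule for analytic or semialgebraic data. Section 4.2 derives the boundedness and rank hypotheses from conditions on the problem and the starting point. Section 4.3 shows that the line search of [21] cannot be retained. Section 5 contains final remarks.

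## 2 Optimality conditions and Jordan algebra

Let $w=(x,y,z)$ and $L(w)=f(x)-y^tg(x)-z^tx$, and let $A(x)$ be the Jacobian of $g$. For one block we put

$$u\circ v=\mathrm{Arw}(u)v=(u^tv,\ u_0\bar v+v_0\bar u),\qquad e=(1,0),\qquad R=\mathrm{diag}(1,-1,\dots,-1),$$

$$\det(v)=v^tRv,\qquad v^{-1}=Rv/\det(v),\qquad T_v=2vv^t-\det(v)R .$$

Products, inverses and these matrices extend blockwise to $\mathbf R^n$. For $\mu\ge0$, we call $w$ a *$\mu$-KKT point* if

$$r(w,\mu)\equiv\begin{pmatrix}\nabla_xL(w)\\ g(x)\\ x\circ z-\mu e\end{pmatrix}=0,\qquad x\succeq0,\quad z\succeq0. \tag{2}$$

These are the KKT conditions for $\mu=0$ and the barrier KKT conditions for $\mu>0$. For $x,z\succeq0$, the third equation is equivalent to $x^tz=0$ in the first case and to $z=\mu x^{-1}$ in the second. We call $w$ *interior* if $x\succ0$ and $z\succ0$.

Every $x\succeq0$ has a square root $\xi=x^{1/2}\succeq0$ with $\xi\circ\xi=x$. For $z\succeq0$ the matrix $\mathrm{Arw}(z)$ is positive semidefinite, so

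$$\|\xi\circ z\|^2\le\|\mathrm{Arw}(z)\|\,\xi^t\mathrm{Arw}(z)\xi=\|\mathrm{Arw}(z)\|\,x^tz. \tag{3}$$

The barrier $B(x)=-\frac12\sum_i\log\det(x^i)$ is convex, with $\nabla B(x)=-x^{-1}$ and $x^tx^{-1}=s$. At an interior point we write

$$\pi=x^tz,\qquad \kappa=(x^{-1})^tz^{-1},\qquad \Psi=B(x)+B(z).$$

For $p\succ0$, let $\tilde x=T_px$ and $\tilde z=T_p^{-1}z$. We use the following standard facts [3]. The matrix $T_p$ is symmetric positive definite and maps $\mathcal K$ onto itself. Moreover,

$$\tilde x^{-1}=T_p^{-1}x^{-1},\qquad \tilde z^{-1}=T_pz^{-1},\qquad T_{\tilde x}=T_pT_xT_p,\qquad T_x^{-1}=T_{x^{-1}},$$

and $\det(\tilde x^i)\det(\tilde z^i)=\det(x^i)\det(z^i)$.

As in [21], we always choose $p$ so that $\mathrm{Arw}(\tilde x)$ and $\mathrm{Arw}(\tilde z)$ commute. This covers $p=x^{-1/2}$, $p=z^{1/2}$ and the Nesterov–Todd scaling. Each pair of blocks then has a common Jordan frame:

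$$\tilde x^i=a_1c_1+a_2c_2,\qquad \tilde z^i=b_1c_1+b_2c_2,\qquad a_j,b_j>0 .$$

If $n_i=1$, we read $a_1=a_2=\tilde x^i$ and $b_1=b_2=\tilde z^i$. Put $\omega^i_j=a_jb_j$, and let $\omega_{\min}$ and $\omega_{\max}$ be the extreme values of these $2s$ numbers.

**Lemma 1** *The matrix $D=T_p\mathrm{Arw}(\tilde x)^{-1}\mathrm{Arw}(\tilde z)T_p$ is symmetric and satisfies*

$$Dx=z,\qquad Dz^{-1}=x^{-1},\qquad \omega_{\min}T_x^{-1}\le D\le\omega_{\max}T_x^{-1}, \tag{4}$$

*where matrices are compared in the semidefinite order. Furthermore $2\pi=\sum\omega^i_j$, $2\kappa=\sum1/\omega^i_j$, $2\Psi=-\sum\log\omega^i_j$, and*

$$s/\kappa\le\exp(-\Psi/s)\le\pi/s. \tag{5}$$

*Proof.* Symmetry follows from commutativity. The identities in (4) follow from $\mathrm{Arw}(\tilde z)\tilde x=\mathrm{Arw}(\tilde x)\tilde z$ and $\mathrm{Arw}(\tilde z)\tilde z^{-1}=e=\mathrm{Arw}(\tilde x)\tilde x^{-1}$.

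In one block, consider $c_1$, $c_2$ and their orthogonal complement. There $\mathrm{Arw}(\tilde x)$ has the eigenvalues $a_1,a_2,(a_1+a_2)/2$, the matrix $\mathrm{Arw}(\tilde z)$ has $b_1,b_2,(b_1+b_2)/2$, and $T_{\tilde x}$ has $a_1^2,a_2^2,a_1a_2$. Thus $T_{\tilde x}\mathrm{Arw}(\tilde x)^{-1}\mathrm{Arw}(\tilde z)$ has the eigenvalues

$$\omega_1^i,\qquad\omega_2^i,\qquad(a_2\omega^i_1+a_1\omega^i_2)/(a_1+a_2).$$

Since $T_pT_{\tilde x}^{-1}T_p=T_x^{-1}$, this gives the bounds in (4).

The scaling does not change $\pi$, $\kappa$ or $\Psi$, and evaluating them in the common frame gives the three sums. Finally, (5) is the inequality between the harmonic, geometric and arithmetic means. □

## 3 An algorithm with a variable barrier parameter

### 3.1 The Newton method

Let $w$ be interior, let $\mu\ge0$, and let $G$ be a symmetric approximation of $\nabla_x^2L(w)$. After the last equation is solved for $\Delta z$, the Newton equations of [21] read

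$$G\Delta x-A(x)^t\Delta y-\Delta z=-\nabla_xL(w), \tag{6}$$

$$A(x)\Delta x=-g(x), \tag{7}$$

$$\Delta z=\mu x^{-1}-z-D\Delta x. \tag{8}$$

Put $W=G+D$. Eliminating $\Delta z$ gives $W\Delta x-A(x)^t(y+\Delta y)=\mu x^{-1}-\nabla f(x)$. Hence the system has a unique solution if $W$ is positive definite and $A(x)$ has full row rank. We write $\chi=\mu\sqrt\kappa$.

**Lemma 2** *A solution of* (6)–(8) *satisfies*

$$z^t\Delta x+x^t\Delta z=s\mu-\pi,\qquad (x^{-1})^t\Delta x+(z^{-1})^t\Delta z=\mu\kappa-s, \tag{9}$$

$$\mu(x^{-1})^t\Delta x\le\chi\,(\Delta x^tD\Delta x)^{1/2}, \tag{10}$$

$$(\nabla f(x)-\mu x^{-1})^t\Delta x=-\Delta x^tW\Delta x-(y+\Delta y)^tg(x). \tag{11}$$

*Proof.* For (9), multiply (8) by $x$ and by $z^{-1}$ and use (4). Inequality (10) is the Cauchy–Schwarz inequality, because $(x^{-1})^tD^{-1}x^{-1}=\kappa$. For (11), multiply the reduced equation by $\Delta x$ and use (7). □

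The identities (9) and (11) already appear in the proofs of Lemmas 4 and 5 of [21].

### 3.2 The primal-dual merit function

We use the functions

$$M(w;\rho)=f(x)+y^tg(x)+\rho\|g(x)\|_1,\qquad F(w)=M(w;\rho)+\mu B(x).$$

The term $y^tg(x)$ has the sign opposite to the one in the Lagrangian, as it does in the primal-dual penalty of Forsgren and Gill [7]. Its purpose here is to remove $\Delta y$ from the directional derivative. If $\rho\ge2\|y\|_\infty+1$, the predicted decrease satisfies

$$d\equiv\Delta x^tW\Delta x+2y^tg(x)+\rho\|g(x)\|_1\ \ge\ \Delta x^tW\Delta x+\|g(x)\|_1. \tag{12}$$

Fix $\varepsilon_0,\eta\in(0,1)$ and $\Lambda>s$. We accept a step size $\alpha$ if

$$F(w+\alpha\Delta w)\le F(w)-\varepsilon_0\alpha d, \tag{13}$$

$$\pi(w+\alpha\Delta w)\le(1-\eta\alpha)\pi+\alpha s\mu, \tag{14}$$

$$\Psi(w+\alpha\Delta w)\le\Psi+\alpha(\Lambda-\varepsilon_0\mu\kappa). \tag{15}$$

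The last two conditions replace the potential function of [21]. Condition (15) allows the products $\omega^i_j$ to approach zero only if the step sizes have an infinite sum. It is related to the rule of Kojima, Megiddo and Mizuno [11], used also in [6], that the gap must not vanish faster than the residuals. Unlike that rule, it does not involve the residuals.

**Lemma 3** *Let $w$ be interior, let $\Delta w$ solve* (6)–(8) *with $W$ positive definite, and let $\rho\ge2\|y\|_\infty+1$. There is an $\hat\alpha>0$ such that $w+\alpha\Delta w$ is interior and* (13)–(15) *hold for all $\alpha\in(0,\hat\alpha]$. One value $\hat\alpha$ serves whenever $w$ lies in a given compact set of interior points and $\mu$, $\rho$, $\|\Delta w\|$, $\|W^{-1}\|$ are bounded by a given constant.*

*Proof.* All estimates below hold for small $\alpha$, uniformly in the stated sense. By (7), we have $g(x+\alpha\Delta x)=(1-\alpha)g(x)+O(\alpha^2\|\Delta x\|^2)$. Hence (11) and (12) give

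$$F(w+\alpha\Delta w)-F(w)=-\alpha d-\alpha^2\Delta y^tg(x)+O(\alpha^2\|\Delta x\|^2)=-\alpha d+O(\alpha^2d).$$

From (9) we obtain

$$\pi(w+\alpha\Delta w)=(1-\alpha)\pi+\alpha s\mu+\alpha^2\Delta x^t\Delta z,$$

$$\Psi(w+\alpha\Delta w)=\Psi+\alpha(s-\mu\kappa)+O(\alpha^2).$$

The three remainders are absorbed by $\alpha(1-\varepsilon_0)d$, $\alpha(1-\eta)\pi$ and $\alpha(\Lambda-s)$, respectively. □

### 3.3 The line search algorithm

**Algorithm SOCPVB**

**Step 0.** (Initialize) Choose an interior point $w_0$, a target $\mu_*\ge0$, and constants $\varepsilon\ge0$, $\lambda\ge0$, $\rho_{-1}>0$, $\Lambda>s$ and $\beta,\gamma,\eta,\varepsilon_0\in(0,1)$. Take $\lambda>0$ if $\mu_*=0$. Put $k=0$.

**Step 1.** (Termination) Stop if $\|r(w_k,\mu_*)\|\le\varepsilon$.

**Step 2.** (Parameters) Choose any $\mu_k\ge0$. Put $\rho_k=\rho_{k-1}$ if $\rho_{k-1}\ge2\|y_k\|_\infty+1$, and $\rho_k=2\|y_k\|_\infty+2$ otherwise.

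**Step 3.** (Direction) Choose a commutative scaling $p_k$ and a symmetric matrix $G_k$ with

$$G_k+\tfrac12D_k\ge\lambda I, \tag{16}$$

and solve (6)–(8).

**Step 4.** (Step size) Let $\alpha_k^{\max}=\sup\{\alpha\mid x_k+\alpha\Delta x_k\succeq0,\ z_k+\alpha\Delta z_k\succeq0\}$. Let $\alpha_k$ be the largest of the numbers $\beta^l\min\{1,\gamma\alpha_k^{\max}\}$, $l=0,1,\dots$, that satisfies (13)–(15).

**Step 5.** (Update) Put $w_{k+1}=w_k+\alpha_k\Delta w_k$, increase $k$ by one and return to Step 1. □

The choices in Steps 2 and 3 may depend on the whole history. We say that the *gap rule* is used if $\mu_*=0$ and

$$0\le\mu_k\le\sigma\,x_k^tz_k/s\quad\text{for all }k,\qquad\text{with a constant }\sigma<\eta. \tag{17}$$

Any $\sigma<1$ is admitted by a suitable $\eta$. Thus (17) covers $\mu_k\equiv0$, as well as any heuristic for the centering factor, such as those of [13, 20], once that factor is capped at $\sigma$.

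Put $\tau_k=\sum_{j<k}\alpha_j$ and $q_k=\nabla_xL(w_k)$. The next lemma needs no bound on the iterates. Its sums extend over the iterations that are performed.

**Lemma 4** (i) *Every iteration satisfies*

$$M(w_{k+1};\rho_k)\le M(w_k;\rho_k)-\tfrac12\varepsilon_0\alpha_kd_k+\alpha_k\chi_k^2/\varepsilon_0. \tag{18}$$

(ii) *If $\{\mu_k\}$ is bounded, then $\{\pi_k\}$ is bounded and $\Psi_k\ge\underline\Psi\equiv-s\log(\sup_j\pi_j/s)$. For every nonincreasing sequence $\bar\mu_j\ge\mu_j$,*

$$\varepsilon_0\sum_{j=k}^l\alpha_j\chi_j^2\le\bar\mu_k(\Psi_k-\underline\Psi)+\Lambda\sum_{j=k}^l\alpha_j\bar\mu_j. \tag{19}$$

(iii) *If $\{\mu_k\}$ is bounded and either $\sum\alpha_k<\infty$ or $\liminf\mu_k>0$, then the numbers $\omega^i_j$ stay in a compact subset of $(0,\infty)$.*

(iv) *Under the gap rule,*

$$\pi_k\le\pi_0\exp(-(\eta-\sigma)\tau_k),\qquad\sum_{j\ge k}\alpha_j\pi_j\le\frac{\pi_k}{\eta-\sigma},\qquad\sum_{j\ge k}\alpha_j\chi_j^2\le C_0\pi_k^{3/4}, \tag{20}$$

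*where $C_0$ depends only on $x_0,z_0,s,\varepsilon_0,\eta,\sigma$ and $\Lambda$.*

*Proof.* (i) By (12) and (16), we have $\Delta x_k^tD_k\Delta x_k\le2d_k$. Convexity of $B$ and (10) give

$$\mu_k(B(x_k)-B(x_{k+1}))\le\alpha_k\chi_k\sqrt{2d_k}\le\alpha_k(\varepsilon_0d_k/2+\chi_k^2/\varepsilon_0).$$

Combining this with (13) proves (18).

(ii) Condition (14) yields $\pi_k\le\max\{\pi_0,\ s\sup_j\mu_j/\eta\}$, and (5) gives the bound on $\Psi_k$. By (15),

$$\varepsilon_0\alpha_j\chi_j^2\le\bar\mu_j(\Psi_j-\Psi_{j+1}+\Lambda\alpha_j)\le\bar\mu_j(\Psi_j-\underline\Psi)-\bar\mu_{j+1}(\Psi_{j+1}-\underline\Psi)+\Lambda\alpha_j\bar\mu_j .$$

Summation proves (19).

(iii) We always have $\Psi_{k+1}\le\Psi_k+\Lambda\alpha_k$, which bounds $\Psi_k$ above in the first case. In the second case, (15) and $\kappa_k\ge s\exp(\Psi_k/s)$ show that $\Psi_{k+1}\le\Psi_k$ whenever $k$ and $\Psi_k$ are large. So $\Psi_k$ is again bounded above. Thus the product of the $\omega^i_j$ is bounded away from zero, while their sum $2\pi_k$ is bounded.

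(iv) Conditions (14) and (17) give $\pi_{k+1}\le(1-(\eta-\sigma)\alpha_k)\pi_k$, which implies the first two estimates. Now apply (19) with $\bar\mu_j=\pi_j$ and $\Psi_k\le\Psi_0+\Lambda\tau_k$. This bounds the last sum by a constant times $\pi_k(1+\tau_k)$. The first estimate shows that $\pi_k^{1/4}(1+\tau_k)$ is bounded. □

Since $x$, $y$ and $z$ take the same step, (6) gives the identities

$$A(x_k)^ty_{k+1}+z_{k+1}=\nabla f(x_k)-(1-\alpha_k)q_k+\alpha_kG_k\Delta x_k, \tag{21}$$

$$q_{k+1}=(1-\alpha_k)q_k-\alpha_kG_k\Delta x_k+\nabla f(x_{k+1})-\nabla f(x_k)-(A(x_{k+1})-A(x_k))^ty_{k+1}. \tag{22}$$

### 3.4 Global convergence

We consider an infinite sequence generated by Algorithm SOCPVB.

**Assumptions**

(H1) The sequence $\{x_k\}$ lies in a compact set $\Omega$, and $\{y_k\}$ is bounded.

(H2) The matrix $A(x)$ has full row rank at every $x\in\Omega$ with $x\succ0$.

(H3) The sequence $\{G_k\}$ is bounded.

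(H4) Either $\mu_k\to\mu_*$, or the gap rule is used. □

**Remarks** (i) Assumption (A6) of [21] bounds $y_k+\Delta y_k$. This implies a bound on $y_k$, because $y_{k+1}=(1-\alpha_k)y_k+\alpha_k(y_k+\Delta y_k)$.

(ii) If $\mu_*>0$, we may take $\lambda=0$, and every positive semidefinite $G_k$ satisfies (16). So for a constant positive parameter our assumptions follow from those of [21]. □

By (H1), the penalty parameter changes only finitely often. We discard the corresponding iterations and write $M_k=M(w_k;\rho)$, which is a bounded sequence. The letters $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line.

**Lemma 5** *Under* (H1)–(H4)*, the following hold.*

(i) *$d_k\ge c\|\Delta x_k\|^2$, and*

$$\|q_{k+1}\|\le(1-\alpha_k)\|q_k\|+C\alpha_k\|\Delta x_k\|,\qquad \|q_{k+1}\|^2\le(1-\alpha_k)\|q_k\|^2+C\alpha_kd_k. \tag{23}$$

(ii) *If $\mu_*>0$, then $\{w_k\}$ lies in a compact set of interior points.*

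(iii) *$\sum_k\alpha_k=\infty$ and $\mu_k\to\mu_*$. If $\mu_*=0$, then $\pi_k\to0$.*

*Proof.* The sequence $\{\mu_k\}$ is bounded by (H4) and (20).

(i) The first claim is clear if $\lambda>0$. Otherwise $\mu_*>0$, and then (4), Lemma 4(iii) and the bound on $x_k$ give $D_k\ge cI$. The first inequality in (23) follows from (22). The second follows from the first by convexity of the square.

(ii) We prove the claim under the hypothesis that $\mu_*>0$ or $\sum\alpha_k<\infty$. By Lemma 4(iii), $\{\chi_k\}$ is bounded. For a small constant $c_1>0$, inequalities (18) and (23) show that $V_k=M_k+c_1\|q_k\|^2$ satisfies

$$V_{k+1}\le V_k-c_1\alpha_k\|q_k\|^2+C\alpha_k\le(1-\alpha_k)V_k+C\alpha_k .$$

Hence $\{q_k\}$ is bounded, and so is $z_k=\nabla f(x_k)-A(x_k)^ty_k-q_k$. The products $\det(x_k^i)\det(z^i_k)$ are bounded away from zero by Lemma 4(iii). Both factors are bounded above, so each is bounded away from zero.

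(iii) Suppose that $\sum\alpha_k<\infty$. By the proof of (ii), the iterates lie in a compact set of interior points. Then $W_k$ and $W_k^{-1}$ are bounded by (4), (16) and (H3), and the matrices $A(x_k)$ have full rank uniformly by (H2). Therefore $\{\Delta w_k\}$ is bounded. Lemma 3 gives $\alpha_k\ge\min\{1,\gamma\hat\alpha,\beta\hat\alpha\}$ for all $k$, a contradiction.

Under the gap rule, (20) now gives $\mu_k\to0$. Whenever $\mu_k\to0$, condition (14) and $\sum\alpha_k=\infty$ give $\pi_k\to0$. □

We can now prove the main result.

**Theorem 1** *Let Algorithm SOCPVB generate an infinite sequence $\{w_k\}$, with $\lambda>0$ if $\mu_*=0$, and suppose that* (H1)–(H4) *hold.*

(i) *Some accumulation point of $\{w_k\}$ is a $\mu_*$-KKT point.*

(ii) *The sequence $\{w_k\}$ is bounded, and all its accumulation points are $\mu_*$-KKT points, in each of the following cases:*

- (a) *$\{\mu_k\}$ is nonincreasing;*
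- (b) *the gap rule is used;*
- (c) *$f$ and $g$ are of class $C^{n+m}$, and either $\mu_*>0$ or $\{y_k+\Delta y_k\}$ is bounded.*

*Proof.* Put $\delta_k=|\mu_k-\mu_*|$ and $S_k=\|q_k\|+\|g(x_k)\|+\zeta_k$, where

$$\zeta_k=\pi_k\quad\text{if }\mu_*=0,\qquad \zeta_k=\|z_k-\mu_*x_k^{-1}\|\quad\text{if }\mu_*>0 .$$

Any subsequence of $\{w_k\}$ along which $S_k\to0$ is bounded and has only $\mu_*$-KKT points as accumulation points. It therefore suffices to show $\liminf S_k=0$ for (i) and $S_k\to0$ for (ii).

We first derive a recursion for $S_k$. By (7), we have $\|g(x_{k+1})-(1-\alpha_k)g(x_k)\|\le C\alpha_k\|\Delta x_k\|$. If $\mu_*>0$, then (8) gives

$$\begin{aligned}z_{k+1}-\mu_*x_{k+1}^{-1}={}&(1-\alpha_k)(z_k-\mu_*x_k^{-1})+\alpha_k\big((\mu_k-\mu_*)x_k^{-1}-D_k\Delta x_k\big)\\&+\mu_*(x_k^{-1}-x_{k+1}^{-1}).\end{aligned}$$

By Lemma 5(ii), the last two terms are $O(\alpha_k(\delta_k+\|\Delta x_k\|))$. If $\mu_*=0$, we use (14) instead. Together with (23), these estimates yield

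$$S_{k+1}\le(1-\eta\alpha_k)S_k+C\alpha_k(\|\Delta x_k\|+\delta_k). \tag{24}$$

Hence, for $l>k$,

$$S_l\le\exp(-\eta(\tau_l-\tau_k))S_k+C\sum_{j=k}^{l-1}\alpha_j(\|\Delta x_j\|+\delta_j). \tag{25}$$

Next, put $\Phi_k=M_k+\mu_*B(x_k)$. This sequence is bounded, and

$$\Phi_{k+1}\le\Phi_k-c\alpha_k\|\Delta x_k\|^2+C\alpha_k\epsilon_k^2,\qquad \epsilon_k=\begin{cases}\chi_k&\text{if }\mu_*=0,\\ \delta_k&\text{if }\mu_*>0.\end{cases} \tag{26}$$

For $\mu_*=0$ this follows from (18). For $\mu_*>0$ it follows from (13), the estimate $|B(x_{k+1})-B(x_k)|\le C\alpha_k\|\Delta x_k\|$ and Young's inequality.

*Proof of* (i). We have $\sum_{j<k}\alpha_j\epsilon_j^2=o(\tau_k)$. This is clear for $\mu_*>0$. For $\mu_*=0$ it follows from (19) with $\bar\mu_j=\sup_{i\ge j}\mu_i\to0$. Thus (26) gives $\sum_{j<k}\alpha_j\|\Delta x_j\|^2=o(\tau_k)$. By the Cauchy–Schwarz inequality, $\sum_{j<k}\alpha_j\|\Delta x_j\|=o(\tau_k)$. Summing (24), we get $\sum_{j<k}\alpha_jS_j=o(\tau_k)$, so $\liminf S_k=0$.

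*Proof of* (ii). Call a sequence $a_k\ge0$ *negligible* if, for every $T\ge1$,

$$\sup\Big\{\sum_{j=k}^{l-1}\alpha_ja_j\ \Big|\ l>k,\ \tau_l-\tau_k\le T\Big\}\to0\qquad(k\to\infty).$$

Since $\alpha_k\le1$ and $\tau_k\to\infty$, we can divide the indices into consecutive blocks whose step sizes sum to a number in $[T,T+1]$. Apply (25) to these blocks. If the block sums of $\alpha_j\|\Delta x_j\|$ are bounded, then $\{S_k\}$ is bounded. If $\|\Delta x_k\|$ is negligible, then $S_k\to0$.

Let $h_k=\min\{\|\Delta x_k\|,\|\Delta x_k\|^2\}$. For every $a\in(0,1]$,

$$\|\Delta x_k\|\le a+h_k/a. \tag{27}$$

So it is enough to show that $h_k$ is negligible.

In case (a), put $U_k=\mu_k(B(x_k)-\inf_jB(x_j))\ge0$. The infimum is finite because $\{x_k\}$ is bounded. Condition (13) and monotonicity give

$$M(w_{k+1};\rho_k)+U_{k+1}\le M(w_k;\rho_k)+U_k-\varepsilon_0\alpha_kd_k. \tag{28}$$

Hence $\sum\alpha_kd_k<\infty$. In case (b), the same conclusion follows from (18) and (20). In both cases $h_k$ is negligible by Lemma 5(i).

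In case (c), we first show that $\epsilon_k$ is negligible and that

$$\Phi_{k+1}\le\Phi_k-c\alpha_kh_k+C\alpha_k\epsilon_k. \tag{29}$$

For $\mu_*>0$ both claims follow from (26) and $\delta_k\to0$, so let $\mu_*=0$. Put $P_k=\exp(-\Psi_k/(2s))$. By (5), we have $\sqrt{s/\kappa_k}\le P_k\le\sqrt{\pi_k/s}\to0$. Using (15) and $\log u\le u-1$, we obtain

$$\varepsilon_0\sqrt s\,\alpha_k\chi_k\le P_k(\Psi_k-\Psi_{k+1}+\Lambda\alpha_k)\le2s(P_{k+1}-P_k)+\Lambda\alpha_kP_k .$$

Thus $\chi_k$ is negligible.

If $\chi_k\le1$ or $\chi_k^2\le\varepsilon_0^2d_k/4$, then (29) follows from (18). Otherwise $\chi_k>1$ and $h_k\le\|\Delta x_k\|\le C\chi_k$. The function $M$ is Lipschitz continuous on bounded sets of $(x,y)$, and $\{\Delta y_k\}$ is bounded. Hence $M_{k+1}-M_k\le C\alpha_k\chi_k$, and (29) holds again.

By (29), the block sums of $\alpha_jh_j$ are bounded, so $\{S_k\}$ is bounded. Inequality (29) also shows that $h_k$ is negligible if $\{\Phi_k\}$ converges. We prove this convergence by a level crossing argument of the kind used in stochastic approximation [4].

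By Morse's theorem [14], the critical values of a real function of class $C^N$ on an open subset of $\mathbf R^N$ form a null set. For $\mu_*>0$, a $\mu_*$-KKT point gives a critical point of $f(x)+\mu_*B(x)-y^tg(x)$. For $\mu_*=0$, it gives, by (3), the critical point $(x^{1/2},y)$ of

$$\mathcal L(\xi,y)=f(\xi\circ\xi)-y^tg(\xi\circ\xi). \tag{30}$$

Therefore the values of $f+\mu_*B$ (of $f$, if $\mu_*=0$) at $\mu_*$-KKT points form a null set $Z$.

Suppose that $\{\Phi_k\}$ does not converge. Choose $\ell\notin Z$ strictly between its lower and upper limits. Fix $T\ge1$, and let $k_i$ be the first index of the $i$-th block. By (29),

$$\Phi_{k_{i+1}}-o(1)\le\Phi_k\le\Phi_{k_i}+o(1)\qquad(k_i\le k\le k_{i+1}).$$

Hence $\Phi_{k_i}<\ell\le\Phi_{k_{i+1}}$ for infinitely many $i$. Along these $i$, inequality (29) shows that $\Phi_{k_{i+1}}\to\ell$ and that the block sums of $\alpha_jh_j$ tend to zero. Then (25) and (27) give

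$$S_{k_{i+1}}\le\exp(-\eta T)\sup_kS_k+o(1).$$

Since $T$ is arbitrary, there is a subsequence with $S_k\to0$ and $\Phi_k\to\ell$. This implies $\ell\in Z$, a contradiction. □

In particular, under (H1)–(H4) the algorithm stops after finitely many iterations for every $\varepsilon>0$. Case (a) with a constant positive parameter is the conclusion of Theorem 3 of [21], now for Algorithm SOCPVB.

## 4 Further convergence properties

### 4.1 Convergence of the whole sequence

We use the Łojasiewicz inequality (see [12]). If $H:\mathbf R^N\to\mathbf R$ is real analytic, or semialgebraic and of class $C^1$, then every point $u$ has a neighborhood on which

$$|H(v)-H(u)|^\theta\le C\|\nabla H(v)\|$$

for some $\theta\in(0,1)$ and $C>0$. The passage from this inequality to finite length is classical [1]. Our combination of the objective with a squared dual residual is similar to the normal map merit function of Ouyang and Milzarek [17].

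**Theorem 2** *Let Algorithm SOCPVB generate an infinite sequence with the gap rule and $\lambda>0$, and suppose that* (H1)–(H3) *hold. If $f$ and $g$ are both real analytic or both semialgebraic, then $\sum_k\|x_{k+1}-x_k\|<\infty$. The limit of $\{x_k\}$ forms a KKT point with every accumulation point of the bounded sequence $\{(y_k,z_k)\}$.*

*Proof.* By (18) and (20), $\{M_k\}$ converges to some $\ell$. Put

$$Q_k=\|g(x_k)\|_1+\|q_k\|^2+\pi_k,\qquad N_k=d_k+\|q_k\|^2+\pi_k,\qquad E_k=\sum_{j\ge k}\alpha_jN_j .$$

Then $0<Q_k\le N_k$, and $Q_k\to0$ by Theorem 1. Summing (18) and (23) and using (20), we find

$$E_k\le C\big(|M_k-\ell|+\|q_k\|^2+\pi_k^{3/4}\big). \tag{31}$$

Let $\xi_k=x_k^{1/2}$. The function (30) satisfies

$$|\mathcal L(\xi_k,y_k)-M_k|\le C\|g(x_k)\|_1,\qquad\nabla\mathcal L(\xi_k,y_k)=\big(2\xi_k\circ(z_k+q_k),\,-g(x_k)\big).$$

By (3), we get $\|\nabla\mathcal L(\xi_k,y_k)\|\le C\sqrt{Q_k}$. The accumulation points of $(\xi_k,y_k)$ form a compact set on which $\mathcal L=\ell$. Cover this set by finitely many Łojasiewicz neighborhoods. We obtain one exponent $\theta\in[2/3,1)$ such that $|\mathcal L(\xi_k,y_k)-\ell|^\theta\le C\sqrt{Q_k}$ for large $k$.

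Since $1/(2\theta)\le3/4$, inequality (31) yields $E_k^\theta\le C\sqrt{Q_k}\le C\sqrt{N_k}$ for large $k$. Consequently

$$\|x_{k+1}-x_k\|\le C\alpha_k\sqrt{N_k}\le C\,\frac{E_k-E_{k+1}}{E_k^\theta}\le C\big(E_k^{1-\theta}-E_{k+1}^{1-\theta}\big).$$

Summation proves the first claim, and Theorem 1 gives the second. □

### 4.2 Boundedness of the iterates and multipliers

We use Robinson's constraint qualification in its dual form. It holds at a feasible point $x$ if $A(x)^ty+z=0$, $z\succeq0$ and $x^tz=0$ imply $y=0$ and $z=0$.

**Theorem 3** *Let $\lambda>0$, and let $\|G_k\|$ be bounded by a given constant. In each of the following situations, all iterations of Algorithm SOCPVB are well defined and* (H1)–(H2) *hold.*

(i) *The function $g$ is affine with a Jacobian of full row rank, and the feasible set is bounded and contains a point $x^\circ\succ0$. The sequence $\{\mu_k\}$ is nonincreasing or obeys the gap rule. The interior point $w_0$ and the value $\rho_{-1}$ are arbitrary.*

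(ii) *For some $\bar\rho\ge0$, the function $f+\bar\rho\|g\|_1$ has bounded sublevel sets in $\mathcal K$. Robinson's constraint qualification holds at every feasible point. The gap rule is used, $g(x_0)=0$, and $\rho_{-1}$ is sufficiently large.*

*Proof.* (i) The Newton equations are always solvable. We have $g(x_k)=\vartheta_kg(x_0)$ with a nonincreasing sequence $\vartheta_k\in[0,1]$. The feasible set is bounded, so $\mathcal K\cap\ker A=\{0\}$, and hence $\{x_k\}$ is bounded.

The points $\hat x_k=\vartheta_kx_0+(1-\vartheta_k)x^\circ$ lie in a compact subset of $\operatorname{int}\mathcal K$ and satisfy $A(\hat x_k-x_k)=0$. Thus

$$c\|z_k\|\le\hat x_k^tz_k=\pi_k+(\hat x_k-x_k)^t(\nabla f(x_k)-q_k).$$

Since $A$ has full rank, this gives $\|y_k\|\le C(1+\|q_k\|)$.

Let $Y_k=\max_{j\le k}\|y_j\|$, so that $\rho_k\le\rho_{-1}+2Y_k+2$. Sum either (28), or (18) with the help of (20). Since $\|g(x_j)\|_1$ is nonincreasing, we get $\sum_{j<k}\alpha_jd_j\le C(1+Y_k)$. The last term in (22) vanishes, so (23) holds without any bound on $y_k$. It follows that $\|q_k\|^2\le C(1+Y_k)$. Therefore $Y_k^2\le C(1+Y_k)$, and $\{y_k\}$ is bounded.

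(ii) Write $\rho=\rho_{-1}$. All constants in this part are independent of $\rho$. Put $C_1=f(x_0)+C_0\pi_0^{3/4}/\varepsilon_0$, and let $X$ be the compact set $\{x\succeq0\mid f(x)+\bar\rho\|g(x)\|_1\le C_1\}$. By compactness and homogeneity in $(y,z)$, the constraint qualification provides a $\delta>0$ such that

$$\|y\|+\|z\|\le C\big(\|A(x)^ty+z\|+x^tz\big)\qquad(y\in\mathbf R^m,\ z\succeq0) \tag{32}$$

on $\Omega=\{x\in X\mid\|g(x)\|_1\le\delta\}$. In particular, $A(x)$ has full row rank on $\Omega$.

We show by induction that $2\|y_k\|_\infty+1\le\rho$ for all $k$ if $\rho$ is large. This holds for $k=0$. Suppose that it holds up to the index $k$. For $j\le k$ we have $\rho_j=\rho$, and (18) and (20) give

$$f(x_j)+\frac\rho2\|g(x_j)\|_1+\frac{\varepsilon_0\lambda}2\sum_{i<j}\alpha_i\|\Delta x_i\|^2\le C_1 .$$

For $\rho\ge2\bar\rho$ this puts $x_j$ in $X$, where $f$ is bounded below. For large $\rho$ we conclude that $x_j\in\Omega$ and $\sum_{i<k}\alpha_i\|\Delta x_i\|^2\le C$. In particular, $w_{k+1}$ is defined.

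Let $j\le k$. Inequality (32) gives $\|y_j\|\le C(1+\|q_j\|)$. Step 4 ensures $x_{j+1}-(1-\gamma)x_j\succeq0$, so $x_j^tz_{j+1}\le\pi_0/(1-\gamma)$. Hence (21) and (32) give

$$\|y_{j+1}\|\le C(1+\|q_j\|+\|\alpha_j\Delta x_j\|).$$

By (10), (11) and (16),

$$\lambda\|\Delta x_j\|^2\le C\|\Delta x_j\|+\chi_j^2/2+C\|y_j+\Delta y_j\|.$$

Multiply this by $\alpha_j^2$, and use (20) and $\alpha_j(y_j+\Delta y_j)=y_{j+1}-(1-\alpha_j)y_j$. The result is $\|\alpha_j\Delta x_j\|^2\le C(1+\|y_j\|+\|y_{j+1}\|)$. These estimates together imply

$$\|y_{j+1}\|\le C(1+\|q_j\|)\qquad(j\le k). \tag{33}$$

Put $u_j=1+\|q_j\|$. For $j<k$, relations (22) and (33) yield

$$u_{j+1}\le(1-\alpha_j+C\alpha_j\|\Delta x_j\|)u_j+\alpha_j\le(1-\alpha_j/2+C\alpha_j\|\Delta x_j\|^2)u_j+\alpha_j .$$

Thus $\max\{u_{j+1},2\}\le(1+C\alpha_j\|\Delta x_j\|^2)\max\{u_j,2\}$, and so $u_k\le C$. By (33), $\|y_{k+1}\|$ is bounded by a constant independent of $k$ and $\rho$. This closes the induction for large $\rho$. □

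**Remark** If no feasible interior point is known, one can use the usual elastic problem

$$\text{minimize } f(x)+\varrho\sum_i(u_i+v_i)\quad\text{subject to}\quad g(x)-u+v=0,\quad x\succeq0,\quad u,v\ge0,$$

with $\varrho>0$. It satisfies Robinson's constraint qualification everywhere, and every $x_0\succ0$ extends to a feasible interior point. Part (ii) applies to it if $f+\varrho\|g\|_1$ has bounded sublevel sets in $\mathcal K$. The accumulation points are then stationary for this penalty function on $\mathcal K$, and the feasible ones are KKT points of (1). □

### 4.3 Failure of the original line search

Algorithm SOCPLS of [21] uses the same first trial step as Step 4. It applies Armijo's rule to $f+\mu B+\rho\|g\|_1+\nu F_P$, where $\nu,\sigma_P>0$ and

$$F_P=(s+\sigma_P)\log\big(\pi/s+|\pi/s-\mu|\big)+\Psi .$$

With a varying parameter, this rule can fail on a strongly convex quadratic problem, even with the exact Hessian and perfectly centered iterates.

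**Proposition 1** *Let $\mathcal K$ be the second order cone in $\mathbf R^3$, let $m=0$, and let $f(x)=\frac12\|x-(0,2,2)\|^2$. Run SOCPLS without its stopping test, with $G_k=I$ and with $\mu$ replaced by $\mu_k=(1-\gamma)x_k^tz_k$. For every choice of its constants and of the commutative scalings, there is an interior starting point such that $\mu_k\downarrow0$ and $\{x_k\}$ converges to a point other than the solution $(\sqrt2,1,1)$.*

*Proof.* Consider points

$$x=(u,1,b),\qquad z=Rx,\qquad u=\sqrt{1+b^2+\pi},$$

with $0\le b\le1/4$ and $0<\pi\le1/8$. Then $x^tz=\det(x)=\pi$ and $z=\pi x^{-1}$. By (4), every commutative scaling gives $D=\pi T_x^{-1}=2Rxx^tR/\pi-R$. Substitution shows that the solution of (6) and (8) with $\mu=(1-\gamma)\pi$ is

$$\Delta x=(\Delta u,0,1-b),\qquad u\Delta u=b(1-b)-\gamma\pi/2,\qquad\Delta z=R\Delta x .$$

So the relation $z=Rx$ is preserved. Since $|\Delta u|\le1/4$, the gap along the step is

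$$\pi(\alpha)=\pi-\gamma\pi\alpha-a\alpha^2,\qquad a=-\det(\Delta x)\in[1/2,1].$$

Its positive root is $\alpha^{\max}$, which lies in $[\sqrt{\pi/2},\sqrt{2\pi}]$. The first trial step is therefore $\alpha=\gamma\alpha^{\max}$, and

$$\mu=(1-\gamma)\pi\le\pi(\alpha)\le(1-\gamma^2)\pi. \tag{34}$$

The derivative of $f+\mu B$ along $\Delta x$ is $-2(1-b)^2+O(\pi)$. By (34), the remainder at the trial step is $O(\alpha^2+\pi)=O(\alpha^2)$. So $f+\mu B$ satisfies Armijo's inequality if $\pi$ is small.

On points with $z=Rx$ and gap $\pi'\ge\mu$, we have $F_P=(1+\sigma_P)\log(2\pi'-\mu)-\log\pi'$. Its derivative with respect to $\log\pi'$ is at least $\sigma_P$. By (34), the trial step lowers $F_P$ by at least $\sigma_P\gamma^2$. The predicted change is

$$\alpha\Big(-\sigma_P+\frac{(1+\sigma_P)\mu}{2\pi-\mu}-\frac\mu\pi\Big)=O(\sqrt\pi).$$

So $F_P$ also satisfies Armijo's inequality if $\pi$ is small, and the trial step is accepted.

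Start with $b_0=0$ and a sufficiently small $\pi_0$. By induction, $\pi_k\le(1-\gamma^2)^k\pi_0$ and $b_k\le\sum_{j<k}\sqrt{2\pi_j}\le1/4$. Thus $\mu_k\downarrow0$, and $\{x_k\}$ converges to a point whose last component is at most $1/4$. □

These steps satisfy (13) and (14), and (H1)–(H4) hold with $\mu_*=0$ and $\lambda=1$. Hence condition (15) cannot be omitted from Algorithm SOCPVB.

## 5 Concluding Remarks

We have shown that, under (H1)–(H3) and the definiteness condition (16), the primal-dual Newton iteration of [21] does not need a fixed barrier parameter once its step size rule is replaced by (13)–(15). Condition (15) forces the sum of the step sizes to diverge. The common primal-dual step then reduces the dual residual, whether or not any barrier subproblem is solved.

Problems with nonnegative variables are the case $n_i=1$. Taking $\mu_k\equiv0$ gives a result on primal-dual affine scaling. Consider an analytic, possibly nonconvex objective and independent linear constraints whose feasible set is bounded and meets $\operatorname{int}\mathcal K$. By Theorems 2 and 3, the method with bounded, uniformly positive definite $G_k$ produces a primal sequence that converges to a KKT solution from every interior starting point. No nondegeneracy assumption is needed.

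We prove no bound on the number of iterations, and an aggressive choice of $\mu_k$ may lead to short steps. For nonlinear equality constraints and an infeasible start, boundedness of the multipliers remains a hypothesis unless the elastic problem is used. Rates of convergence and noncommutative scalings are left open.
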